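# The scaling factors needed for the limit set of banded Toeplitz matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $b$ be a scalar Laurent polynomial with lowest power $z^{-r}$ and highest power $z^s$, where $r,s\ge1$. The limit set $\Lambda(b)$ of the eigenvalues of its Toeplitz matrices is the intersection of the spectra $\operatorname{sp}T(b_\rho)$ over all $\rho>0$, where $b_\rho(z):=b(\rho z)$. We ask how far apart the $\rho$'s needed in this intersection can be. We show that they form one interval $[\rho_-,\rho_+]$ and that, whatever the coefficients, $\rho_+/\rho_-\le\kappa_{r,s}$, where $-1/\kappa_{r,s}$ is the zero of $\sum_k\binom rk\binom sk x^k$ closest to the origin. The bound is attained for every $r$ and $s$, by a symbol that is unique up to the obvious symmetries. The constant lies between $rs/2$ and $rs$. We also locate the interval in terms of the positive root $\rho_*$ of one real equation. Finally, for $L\ge40$, the intersection over $[\rho_*/L,L\rho_*]$ is within Hausdorff distance $12e^{-L/10}\|b_{\rho_*}-b_0\|_\infty$ of $\Lambda(b)$ for every bandwidth, where $b_0$ is the constant term of $b$.

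## 1 Introduction

Consider a Laurent polynomial
$$b(z)=\sum_{n=-r}^{s}b_nz^n,\qquad r,s\ge1,\quad b_{-r}b_s\ne0,$$
with complex coefficients. We call it a *symbol of type* $(r,s)$. It generates the banded Toeplitz operator $T(b):=(b_{j-k})_{j,k\ge0}$ on $l^2$ and the $n\times n$ truncations $T_n(b)$. For $\rho>0$ put $b_\rho(z):=b(\rho z)$. The matrices $T_n(b_\rho)$ and $T_n(b)$ are similar via $\operatorname{diag}(\rho,\dots,\rho^n)$, whereas the spectrum of $T(b_\rho)$ depends on $\rho$.

Let $z_1(\lambda),\dots,z_{r+s}(\lambda)$ be the zeros of $b-\lambda$, in order of increasing modulus. Their moduli are positive and continuous in $\lambda$. By Gohberg's theorem [2, Chapter 1], $T(b_\rho)-\lambda$ is invertible exactly when $b_\rho-\lambda$ has no zero on the unit circle $\mathbb T$ and has winding number zero. The argument principle turns this into
$$\lambda\notin\operatorname{sp}T(b_\rho)\iff |z_r(\lambda)|<\rho<|z_{r+1}(\lambda)|.\tag{1}$$
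Schmidt and Spitzer [14] proved that $\operatorname{sp}T_n(b)$ converges in the Hausdorff metric $d_H$ to the *limit set*
$$\Lambda(b):=\{\lambda:|z_r(\lambda)|=|z_{r+1}(\lambda)|\}=\bigcap_{\rho>0}\operatorname{sp}T(b_\rho),\tag{2}$$
and that this compact set is a finite union of analytic arcs. Ullman [17] proved that it is connected.

Bucht and Christiansen [4] turned the intersection in (2) into an algorithm, whose first step is to discard the $\rho$'s outside a compact interval. Their interval depends on the coefficients and can span arbitrarily many orders of magnitude. This raises a question: *how far apart can the $\rho$'s that are really needed be?*

We will see that these $\rho$'s fill the interval with endpoints
$$\rho_-:=\min_{\lambda\in\Lambda(b)}|z_r(\lambda)|,\qquad \rho_+:=\max_{\lambda\in\Lambda(b)}|z_r(\lambda)|.$$
Rescaling $z$ moves this interval, so the invariant quantity is the ratio $\rho_+/\rho_-$. Let $-1/\kappa_{r,s}$ be the zero closest to the origin of
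$$p(x):=\sum_{k\ge0}\binom rk\binom sk x^k,\tag{3}$$
a polynomial with only negative zeros. Our main result is that
$$\max\{\rho_+/\rho_-: b\text{ has type }(r,s)\}=\kappa_{r,s},\tag{4}$$
and we find all symbols that attain the maximum. For instance, a pentadiagonal matrix with $r=s=2$ never needs two $\rho$'s whose ratio exceeds $2+\sqrt3$. As $r,s\to\infty$, we have $\kappa_{r,s}\sim4rs/j_0^2$, where $j_0$ is the first positive zero of the Bessel function $J_0$.

The worst case thus grows with the bandwidth. We also show that this growth disappears if a small error is allowed. For a relative error $\epsilon$, in the sense of Theorem 4.1, an interval with endpoint ratio $O(\log^2(1/\epsilon))$ suffices, with an absolute implied constant.

### 1.1 Previous work on the range of $\rho$

In [4, Proposition 2.1], a sufficient interval $[\rho_l,\rho_h]$ is found by determining when an extreme term of $b$ dominates the others. For $b(z)=z^{-1}+\epsilon^2z$ with $0<\epsilon<1$, this interval contains $[1,\epsilon^{-2}]$, although the single value $\rho=1/\epsilon$ suffices. Section 3 of [4] suggests, on the basis of experiments, that the useful $\rho$'s form finitely many intervals, and searches for them numerically.

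In the physics literature, the middle zeros $z_r(\lambda),z_{r+1}(\lambda)$ with $\lambda\in\Lambda(b)$ form the *generalized Brillouin zone* [19]. In this language, (4) is the sharp bound for the modulus of the smallest annulus about the origin that contains the zone. Recent work treats the connectivity of the zone [18] and the case where it is a polar curve [3]. We have not found a bound of this kind there.

The closest earlier result belongs to the geometry of polynomials. Rubinstein [13] showed that $z/\prod_{k=1}^n(1-\epsilon_kz)$, with $|\epsilon_k|\le1$, is univalent in $|z|<1/(n-1)$, and that this radius is sharp. This is equivalent to (4) for $r=1$, where $\kappa_{1,s}=s$. For $r,s\ge2$, we know of no earlier determination of the constant. Bounds on some of the zeros of a polynomial in terms of some of its coefficients go back to Montel and Van Vleck (see [9, Chapter VIII]). Section 3 uses an estimate of that type, which locates the interval but does not give the sharp constant.

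### 1.2 Outline

Section 2 identifies the needed $\rho$'s, proves (4), and applies it to the growth of resolvents. Section 3 locates the interval from the coefficients. Section 4 gives the error bound that does not depend on the bandwidth, and Section 5 concludes.

## 2 The interval of needed $\rho$'s

We will often use the *reflection* $b(z)\mapsto b(1/z)$. It transposes the Toeplitz matrices, exchanges $r$ and $s$, inverts the zeros, and replaces $\rho_\pm$ by $1/\rho_\mp$.

The first step is to see that the extreme values of the middle zeros occur only on the limit set.

**Lemma 2.1.** *Every $\lambda_0\notin\Lambda(b)$ can be joined to $\Lambda(b)$ by a path along which, after the starting point, $|z_r|>|z_r(\lambda_0)|$. Consequently,*
$$|z_r(\lambda)|\le\rho_+,\qquad |z_{r+1}(\lambda)|\ge\rho_-\qquad(\lambda\in\mathbb C),\tag{5}$$
*and both inequalities are strict for $\lambda\notin\Lambda(b)$.*

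*Proof.* By (1), $|z_r|<1$ outside the compact set $\operatorname{sp}T(b)$, so $|z_r|$ is bounded on $\mathbb C$. Put $\zeta:=z_r(\lambda_0)$ and $\gamma(\tau):=b(\tau\zeta)$ for $\tau\ge1$. Since $\tau\zeta$ is a zero of $b-\gamma(\tau)$, at least one of
$$\tau|\zeta|\le|z_r(\gamma(\tau))|,\qquad \tau|\zeta|\ge|z_{r+1}(\gamma(\tau))|$$
holds. The second fails at $\tau=1$, and the first fails for large $\tau$. Let $\tau_1>1$ be the smallest $\tau$ for which the second holds. The first holds on $[1,\tau_1)$, and by continuity also at $\tau_1$. Hence $\gamma(\tau_1)\in\Lambda(b)$, and $\gamma|_{[1,\tau_1]}$ is the desired path. This proves the claims about $z_r$, and reflection gives those about $z_{r+1}$. ∎

**Proposition 2.2.** *For a non-empty set $R\subset(0,\infty)$,*
$$\bigcap_{\rho\in R}\operatorname{sp}T(b_\rho)=\Lambda(b)\iff[\rho_-,\rho_+]\subset\overline R.$$

*Proof.* Let $\lambda\notin\Lambda(b)$. By Lemma 2.1, the open interval $(|z_r(\lambda)|,|z_{r+1}(\lambda)|)$ meets $[\rho_-,\rho_+]$. If $[\rho_-,\rho_+]\subset\overline R$, it therefore meets $R$, and (1) excludes $\lambda$ from the intersection.

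Conversely, suppose that an open interval $J$ misses $R$ and contains some $\rho_0\in[\rho_-,\rho_+]$. Since $\Lambda(b)$ is connected, there is a $\lambda_0$ with $|z_r(\lambda_0)|=|z_{r+1}(\lambda_0)|=\rho_0$. For $\lambda$ near $\lambda_0$, both moduli stay in $J$. By (1) the intersection contains a disc, which $\Lambda(b)$ does not. ∎

To bound $\rho_+/\rho_-$, we must compare the zeros belonging to two different points $\lambda$ and $\mu$. Put
$$\alpha_i:=\frac1{z_{r+i}(\lambda)}\quad(0\le i\le s),\qquad \beta_j:=z_{j+1}(\mu)\quad(0\le j\le r),$$
$$A(z):=\prod_{i=0}^s(1-\alpha_iz),\qquad B(z):=\prod_{j=0}^r(1-\beta_j/z).\tag{6}$$
Counting degrees shows that $(b-\lambda)/A$ is a Laurent polynomial with only negative powers, and that $(b-\mu)/B$ is one with only positive powers. We write $h_k$ and $e_k$ for the complete homogeneous and the elementary symmetric polynomials.

**Lemma 2.3.** *If $|z_{r+1}(\mu)|<|z_r(\lambda)|$, then*
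$$\sum_{k\ge0}h_k(\alpha)h_k(\beta)=0.\tag{7}$$

*Proof.* The hypothesis forces $\lambda\ne\mu$. In the annulus $|z_{r+1}(\mu)|<|z|<|z_r(\lambda)|$ we have $1/A=\sum h_k(\alpha)z^k$, $1/B=\sum h_k(\beta)z^{-k}$, and
$$\frac{\mu-\lambda}{AB}=\frac{b-\lambda}{A}\cdot\frac1B-\frac{b-\mu}{B}\cdot\frac1A.$$
The first product on the right has only negative powers and the second only positive powers. So the constant term of $1/(AB)$ vanishes, which is (7). ∎

The symbol no longer appears in (7), and it remains to find how small a solution can be. We first collect some facts about $\kappa:=\kappa_{r,s}$. For $r\le s$, formula (4.3.2) of [16] expresses a Jacobi polynomial as
$$P_r^{(0,s-r)}(y)=\Bigl(\frac{y+1}2\Bigr)^rp\Bigl(\frac{y-1}{y+1}\Bigr).$$
Its zeros lie in $(-1,1)$, and $p$ is symmetric in $r$ and $s$. Hence $p(x)=\prod_i(1+\kappa_ix)$ with all $\kappa_i>0$, and $\kappa=\max_i\kappa_i$. The first two non-constant coefficients of $p$ give $\sum\kappa_i=rs$ and $\sum\kappa_i^2=r^2s^2-2\binom r2\binom s2$. Since $\sum\kappa_i^2\le\kappa\sum\kappa_i$, we obtain
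$$rs-\tfrac12(r-1)(s-1)\le\kappa\le rs.\tag{8}$$
In particular $\kappa\ge1$, with equality only for $r=s=1$.

The next proof uses the reciprocity of Carlitz, Scoville and Vaughan [5], whose short derivation we include. Obtaining a zero-free polydisc from a series with coefficients of fixed sign is an idea familiar from the repulsive lattice gas [15].

**Lemma 2.4.** *Let $\alpha\in\mathbb C^{s+1}$ and $\beta\in\mathbb C^{r+1}$ satisfy $q:=\max_{i,j}|\alpha_i\beta_j|<1$ and (7). Then $q\ge1/\kappa$. If $q=1/\kappa$, then all $\alpha_i$ are equal, all $\beta_j$ are equal, and $\alpha_0\beta_0=-1/\kappa$.*

*Proof.* Order the grid $G:=\{0,\dots,s\}\times\{0,\dots,r\}$ coordinatewise. Give $u=(i,j)$ the weight $w_u:=\alpha_i\beta_j$, and give a word $u_1\cdots u_k$ the product of the weights of its letters. Call a step of a word *good* if $u_m\le u_{m+1}$, and *bad* otherwise. Let $H_k$ and $E_k$ be the total weights of the words of length $k$ with only good steps and only bad steps, respectively, with $H_0=E_0=1$. Then
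$$H_k=h_k(\alpha)h_k(\beta),\qquad E_k=\mathbf 1^{\mathsf T}W(NW)^{k-1}\mathbf 1\quad(k\ge1).$$
Here $W:=\operatorname{diag}(w_u)$, and $N_{uv}$ equals $1$ if $u\not\le v$ and $0$ otherwise.

Fix $n\ge1$. For $0\le k<n$, let $C_k$ be the total weight of the words of length $n$ whose first $k$ steps are bad and whose other steps are good. Put $C_{-1}=C_n=0$. Concatenating words gives $E_kH_{n-k}=C_{k-1}+C_k$ for $0\le k\le n$. The alternating sum telescopes, so, as formal power series,
$$\Bigl(\sum_kH_kx^k\Bigr)\Bigl(\sum_kE_k(-x)^k\Bigr)=1.\tag{9}$$

Write $\operatorname{spr}$ for the spectral radius. If $\operatorname{spr}(NW)<1$, both series in (9) converge absolutely at $x=1$, which contradicts (7). Thus $\operatorname{spr}(NW)\ge1$.

Now apply (9) with all weights equal to $1$. Euler's transformation of the hypergeometric series gives
$$\sum_k\binom{r+k}k\binom{s+k}kx^k={}_2F_1(r+1,s+1;1;x)=\frac{p(x)}{(1-x)^{r+s+1}}.\tag{10}$$
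For these weights, therefore, $\sum E_kx^k=(1+x)^{r+s+1}/p(-x)$, which is analytic in $|x|<1/\kappa$. Here $E_k$ is the sum of the entries of the non-negative matrix $N^{k-1}$, so Gelfand's formula gives $\operatorname{spr}N\le\kappa$. For the original weights we have $|NW|\le qN$ entrywise, and hence
$$1\le\operatorname{spr}(NW)\le q\operatorname{spr}N\le q\kappa.\tag{11}$$
This proves the inequality.

Suppose that $q\kappa=1$. Then $\kappa>1$, and by symmetry we may assume $s\ge2$. The row of $N$ indexed by $(0,0)$ and the column indexed by $(s,r)$ are zero. Deleting these two indices therefore changes no non-zero eigenvalue of $N$ or $NW$. Denote what remains by $G'$, $N'$ and $W'$. Every point of $G'$ is incomparable with $(s,0)$ or with $(0,r)$, and these two points are incomparable with each other. Hence $N'$ is irreducible.

Wielandt's theorem [7, Theorem 8.4.5] says that if $Y$ is non-negative and irreducible, $|X|\le Y$, and $\operatorname{spr}X=\operatorname{spr}Y$, then $X=e^{i\varphi}DYD^{-1}$ with $\varphi$ real and $D=\operatorname{diag}(d_u)$ unitary. By (11), it applies to $X=N'W'$ and $Y=qN'$. Thus
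$$w_v=qe^{i\varphi}d_u/d_v\qquad\text{for all }u,v\in G'\text{ with }u\not\le v.$$
Taking $v=(0,1)$ shows that $d$ is constant on $G'\setminus\{(0,1)\}$. In the same way, it is constant on $G'\setminus\{(1,0)\}$. As $G'$ has at least four points, $d$ is constant, and $w_v=qe^{i\varphi}$ on $G'$.

All points $(1,j)$ belong to $G'$, so the $\beta_j$ are equal. Every $i$ occurs as the first coordinate of a point of $G'$, so the $\alpha_i$ are equal too. Now (7) and (10) give $p(\alpha_0\beta_0)=0$. The only zero of $p$ with modulus $1/\kappa$ is $-1/\kappa$. ∎

The equality case points to the extremal symbol. The function
$$\frac{(1+z)^r(1-z/\kappa)^s}{z^{r+1}}\tag{12}$$
has residue $p(-1/\kappa)=0$ at the origin. It is therefore the derivative of a symbol $f_{r,s}$ of type $(r,s)$, which we take to have constant term zero.

**Theorem 2.5.** *Every symbol $b$ of type $(r,s)$ satisfies*
$$\rho_+/\rho_-\le\kappa_{r,s}.$$
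*Equality holds if and only if $b(z)=c_0+c_1f_{r,s}(c_2z)$ for some $c_0,c_1,c_2\in\mathbb C$ with $c_1c_2\ne0$.*

*Proof.* For the inequality we may assume $\rho_-<\rho_+$. Choose $\lambda,\mu\in\Lambda(b)$ with $|z_r(\lambda)|=\rho_+$ and $|z_{r+1}(\mu)|=\rho_-$. Lemmas 2.3 and 2.4 apply with $q=\rho_-/\rho_+$ and give the bound.

Let $b=f_{r,s}$. By (12), $b-b(\kappa)$ has a zero of order $s+1$ at $\kappa$, so $|z_r(b(\kappa))|\ge\kappa$. Similarly, $b-b(-1)$ has a zero of order $r+1$ at $-1$, so $|z_{r+1}(b(-1))|\le1$. By (5), equality holds. The constants $c_0,c_1,c_2$ do not affect the ratio.

Conversely, assume equality. If $r=s=1$, then $f_{1,1}(z)=-z-z^{-1}$ and every symbol has the stated form. Otherwise $\kappa>1$. Lemma 2.4 then shows that $b-\mu$ vanishes to order at least $r+1$ at $\beta_0$, and $b-\lambda$ to order at least $s+1$ at $-\kappa\beta_0$. The polynomial $z^{r+1}b'(z)$ has degree $r+s$, so it is a constant multiple of $(z-\beta_0)^r(z+\kappa\beta_0)^s$. Integration gives the claim, with $c_2=-1/\beta_0$. ∎

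**Remark 2.6.** We have $\kappa_{1,s}=s$, $\kappa_{2,2}=2+\sqrt3$ and $\kappa_{3,3}=4+\sqrt{15}$. An extremal symbol of type $(2,2)$ is
$$z^{-2}+4\sqrt2\,(z^{-1}+z)-z^2.$$
As $\min(r,s)\to\infty$, the polynomials $p(-x/(rs))$ converge locally uniformly to $\sum_k(-x)^k/k!^2=J_0(2\sqrt x)$. Hurwitz's theorem then gives $\kappa_{r,s}/(rs)\to4/j_0^2\approx0.692$.

Computed eigenvalues of $T_n(b_\rho)$ can be far from $\Lambda(b)$ because the resolvent grows exponentially with $n$, as illustrated in [4]. Theorem 2.5 determines how much of this growth can remain after the best choice of $\rho$. The lower bound in the following proof is the pseudo-eigenvector construction of Reichel and Trefethen [12].

**Corollary 2.7.** *For every symbol of type $(r,s)$,*
$$\min_{\rho>0}\ \sup_{\lambda\notin\Lambda(b)}\ \lim_{n\to\infty}\|(T_n(b_\rho)-\lambda)^{-1}\|^{1/n}=\sqrt{\rho_+/\rho_-}\le\sqrt{\kappa_{r,s}},$$
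*with equality for $f_{r,s}$.*

*Proof.* Fix $\lambda\notin\Lambda(b)$. We claim that the limit equals
$$\max\{1,\ |z_r(\lambda)|/\rho,\ \rho/|z_{r+1}(\lambda)|\}.\tag{13}$$
If $|z_r(\lambda)|<\sigma<|z_{r+1}(\lambda)|$, then $T(b_\sigma)-\lambda$ is invertible. Its large truncations then have uniformly bounded inverses, by the Gohberg–Feldman theorem [2, Chapter 2]. The diagonal similarity between $T_n(b_\sigma)$ and $T_n(b_\rho)$ has condition number $\max(\rho/\sigma,\sigma/\rho)^{n-1}$. Taking the infimum over $\sigma$ bounds the upper limit by (13).

The lower limit is at least $1$, since $\|T_n(b_\rho)\|$ is bounded. Suppose that $\theta:=\rho/|z_r(\lambda)|<1$, and let $x_k:=\rho^kh_k(\alpha)$ be the Taylor coefficients of $1/A(\rho z)$. Then $x_0=1$ and $|x_k|\le\binom{s+k}k\theta^k$. Since $(b-\lambda)/A$ has only negative powers, $(T(b_\rho)-\lambda)x=0$. So $T_n(b_\rho)-\lambda$ maps $(x_0,\dots,x_{n-1})$ to a vector of norm $O(n^s\theta^n)$, and the lower limit is at least $1/\theta$. Reflection handles the case $\rho>|z_{r+1}(\lambda)|$, which proves the claim.

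The complement of $\Lambda(b)$ is dense. By (5), the supremum of (13) is therefore $\max(\rho_+/\rho,\rho/\rho_-)$. This is smallest for $\rho=\sqrt{\rho_-\rho_+}$. ∎

## 3 Locating the interval

Theorem 2.5 bounds the width of the interval, but an algorithm also needs its position. Let $\rho_*$ be the positive solution of
$$\sum_{n=-r}^sn|b_n|^2\rho^{2n}=0.\tag{14}$$
The left-hand side increases strictly from $-\infty$ to $\infty$, so $\rho_*$ is unique and can be found by bisection. Let $\|\cdot\|_2$ be the norm for normalized Lebesgue measure on $\mathbb T$. By Parseval's identity,
$$\|b_{\rho_*}-\lambda\|_2\le\|b_\rho-\lambda\|_2\qquad(\rho>0,\ \lambda\in\mathbb C).\tag{15}$$
Thus $\rho_*$ is the Toeplitz analogue of Osborne's balancing [10]. Reflection replaces it by $1/\rho_*$.

**Theorem 3.1.** *Every symbol of type $(r,s)$ satisfies*
$$\frac{\rho_*}{r+1}<\rho_-\le\rho_*\le\rho_+<(s+1)\rho_*.$$

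*Proof.* By reflection, it suffices to prove the last two inequalities. The formula for the signed area enclosed by a curve gives
$$\int_{\mathbb C}\operatorname{wind}(b_\rho-\lambda)\,d^2\lambda=\frac1{2i}\int_{\mathbb T}\overline{b_\rho}\,db_\rho=\pi\sum_nn|b_n|^2\rho^{2n}.$$
If $\rho>\rho_+$, then by (5) every $b-\lambda$ has at least $r$ zeros in $|z|<\rho$. The winding numbers are then non-negative, so $\rho\ge\rho_*$. Hence $\rho_*\le\rho_+$.

Now rescale so that $\rho_*=1$, and suppose that $\rho_+\ge s+1$. Choose $\lambda$ with $|z_r(\lambda)|=\rho_+$. In (6) we then have $|\alpha_i|\le x:=1/(s+1)$. The non-negative powers in the expansion of $(b-\lambda)/A$ at the origin vanish, which gives
$$b_0-\lambda+\sum_{j=1}^sb_jz^j=-A(z)\sum_{k=1}^rb_{-k}\sum_{i\ge0}h_{k+i}(\alpha)z^i.$$
Comparing coefficients for $1\le j\le s$, we get
$$b_j=(-1)^{j+1}\sum_{k=1}^rS_{k,j}(\alpha)\,b_{-k},\qquad S_{k,j}:=\sum_{i=0}^j(-1)^ih_{k+i}e_{j-i}.$$
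Here $S_{k,j}$ is the Schur polynomial of the hook $(k,1^j)$. It is homogeneous of degree $k+j$, has non-negative coefficients, and by the hook-content formula
$$S_{k,j}(1,\dots,1)=\frac k{k+j}\binom{s+k}k\binom sj$$
in $s+1$ variables. For these facts see [8, Sections I.3 and I.5]. Next, we have
$$\frac{\sqrt{jk}}{j+k}\le\frac12,\qquad\binom sjx^j\le\frac1{j!},\qquad\binom{s+k}kx^k=\prod_{i=1}^k\frac{s+i}{i(s+1)}\le\frac{k+1}{2^k}.$$
Consequently,
$$\sqrt j\,|b_j|\le\frac1{2\,j!}\sum_{k=1}^r\frac{k+1}{2^k}\sqrt k\,|b_{-k}|.$$
Since $\sum_{j\ge1}j!^{-2}<2$ and $\sum_{k\ge1}(k+1)^24^{-k}=53/27<2$, the Cauchy–Schwarz inequality yields
$$\sum_{j=1}^sj|b_j|^2<\sum_{k=1}^rk|b_{-k}|^2.$$
This contradicts (14) at $\rho=1$. ∎

So the algorithms of [4] may start from $[\rho_*/(r+1),(s+1)\rho_*]$. By (8), its endpoint ratio $(r+1)(s+1)$ is within an absolute factor of the best possible guarantee. By Proposition 2.2, this interval may also be intersected with any other sufficient closed interval.

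**Example 3.2.** The main test symbol of [4], taken from [1], is
$$b(z)=-2z^{-1}+4(1-i)+7iz-3(1+i)z^2+z^3.$$
With $y=\rho^2$, equation (14) becomes $49y^2+36y^3+3y^4=4$, so $\rho_*\approx0.511$. Theorem 3.1 gives $\rho_->\rho_*/2$, and Theorem 2.5 gives $\rho_+\le3\rho_-\le3\rho_*$. Hence $[0.25,1.54]$ suffices. The construction in [4, Proposition 2.1] gives approximately $[0.077,6.1]$.

## 4 An error bound independent of the bandwidth

For symbols of high degree, the interval in Theorem 3.1 is wide. We now show that the $\rho$'s far from $\rho_*$ only remove points that are very close to the limit set. Put
$$\Lambda_L(b):=\bigcap_{\rho_*/L\le\rho\le L\rho_*}\operatorname{sp}T(b_\rho)\supset\Lambda(b).$$

We use two facts from potential theory [11, Theorems 3.3.4 and 5.3.2]. A non-degenerate continuum $K$ has logarithmic capacity $\operatorname{cap}K\ge\frac14\operatorname{diam}K$. Its equilibrium probability measure $\omega$ satisfies $\int\log|\zeta-\lambda|\,d\omega(\lambda)\ge\log\operatorname{cap}K$ for all $\zeta\in\mathbb C$.

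**Theorem 4.1.** *For all $r,s\ge1$, every symbol of type $(r,s)$ and every $L\ge40$,*
$$d_H\bigl(\Lambda_L(b),\Lambda(b)\bigr)\le12\,e^{-L/10}\,\|b_{\rho_*}-b_0\|_\infty.$$

*Proof.* The idea is to average the factorization of $b-\lambda$ over a piece of the path from Lemma 2.1. The average is bounded below, so Harnack's inequality can replace the estimates that depend on the degree.

Rescale so that $\rho_*=1$. Let $\lambda_0\in\Lambda_L(b)$ have distance $d>0$ from $\Lambda(b)$. By (1), either $|z_r(\lambda_0)|\ge L$ or $|z_{r+1}(\lambda_0)|\le1/L$. By reflection we may assume the former. Put
$$\nu:=\|b-\lambda_0\|_2,\qquad\delta:=\min(d,\nu/6).$$
Follow the path of Lemma 2.1 until it first meets the circle $|\lambda-\lambda_0|=\delta$. This gives a continuum $K$ in the closed disc, with diameter at least $\delta$, on which $|z_r|\ge L$. Let $\omega$ be its equilibrium measure, and define
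$$v(z):=\int\log|b(z)-\lambda|\,d\omega(\lambda).$$
Then, for all $z\ne0$,
$$v(z)\ge\log(\delta/4),\qquad\bigl|\,e^{v(z)}-|b(z)-\lambda_0|\,\bigr|\le\delta.\tag{16}$$
The second inequality holds because $e^{v(z)}$ is a geometric mean of numbers within $\delta$ of $|b(z)-\lambda_0|$.

For $\lambda\in K$, let $P_\lambda(z)$ be the product of the factors $1-z/z_j(\lambda)$ over all zeros of modulus at least $L$. There are at least $s+1$ of them, so $g_\lambda:=z(b-\lambda)/P_\lambda$ is a polynomial in $1/z$. The coefficients of $P_\lambda$ and $g_\lambda$ are bounded Borel functions of $\lambda$. Put
$$u(z):=\int\log|P_\lambda(z)|\,d\omega(\lambda),\qquad w(z):=\int\log|g_\lambda(z)|\,d\omega(\lambda).$$
Then $u$ is harmonic in $|z|<L$ with $u(0)=0$, the function $w$ is subharmonic on the Riemann sphere minus the origin, and
$$v=u+w-\log|z|\qquad(0<|z|<L).\tag{17}$$

Write $M_\rho(F)$ for the $L^2$ mean of $F$ on $|z|=\rho$, and put $I:=M_1(e^w)$. As $e^{2w}$ is subharmonic, also at infinity, we have $M_4(e^w)\le I$. Its Poisson majorant gives
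$$e^{2w(z)}\le\frac{|z|+1}{|z|-1}I^2\le|z|^2I^2\qquad(|z|\ge2).$$
Together with (16) and (17), this shows that $u\ge-C$ for $2\le|z|<L$, where $C:=\log(4I/\delta)$. By the minimum principle the same holds throughout $|z|<L$, and in particular $C\ge0$. Harnack's inequality for $u+C$ gives
$$u\ge-\frac{2C}{L+1}\ \text{ on }|z|=1,\qquad u\le\frac{8C}{L-4}\ \text{ on }|z|=4.\tag{18}$$

On the unit circle, (16)–(18) yield $I\le e^{2C/(L+1)}(\nu+\delta)$. Taking logarithms,
$$C\le\frac{L+1}{L-1}\,\ell,\qquad\ell:=\log\frac{4(\nu+\delta)}\delta.$$
On the circle $|z|=4$, we also use (15) and obtain
$$\nu-\delta\le M_4(e^v)\le\frac14e^{8C/(L-4)}I\le\frac{\nu+\delta}4\exp\Bigl(\frac{8C}{L-4}+\frac{2C}{L+1}\Bigr).$$
Since $4(\nu-\delta)/(\nu+\delta)\ge20/7>e$, it follows that
$$1\le\frac{10LC}{(L-4)(L+1)}\le\frac{10L\ell}{(L-4)(L-1)}\le\frac{10\ell}{L-5}.$$
Thus
$$\delta=4(\nu+\delta)e^{-\ell}\le\tfrac{14}3\,\nu\,e^{-(L-5)/10}<8\nu e^{-L/10}.$$
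For $L\ge40$, the right-hand side is less than $\nu/6$. Hence $\delta=d$.

Finally, $\lambda_0\in\operatorname{sp}T(b)$ implies $|\lambda_0-b_0|\le\|b-b_0\|_\infty$. Therefore
$$\nu^2=\|b-b_0\|_2^2+|\lambda_0-b_0|^2\le2\|b-b_0\|_\infty^2,$$
and the theorem follows because $8\sqrt2<12$. ∎

The constants have not been optimized. The next example shows that the orders in Theorems 3.1 and 4.1 are correct.

**Example 4.2.** Let $b(z)=(1+z)^{s+1}/z$. All zeros of $b$ equal $-1$, so $\rho_+\ge1$. Equation (14) gives $\rho_*^{-2}\ge\binom{s+1}2^2\rho_*^2$, so $\rho_*\le\sqrt2/s$. Hence $\rho_+/\rho_*\ge s/\sqrt2$, and the factor $s+1$ in Theorem 3.1 has the right order.

That theorem also gives $\rho_*>1/(s+1)$. Since the coefficients are positive,
$$\|b_{\rho_*}-b_0\|_\infty\le b(\rho_*)\le e^{2\sqrt2}(s+1)<17(s+1).$$
The matrix $T_n(b)$ is a submatrix of a power of a non-negative bidiagonal matrix. It is therefore totally non-negative and has non-negative eigenvalues [6], so $\Lambda(b)\subset[0,\infty)$.

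Given $L\ge40$, take $s=\lceil3L\rceil$ and $\lambda=-2^{-s}$. For $0<|z|<1/2$ we have $|b(z)|>2^{-s}$, so $|z_1(\lambda)|\ge1/2>L\rho_*$. By (1), $\lambda\in\Lambda_L(b)$. Hence
$$\frac{d_H(\Lambda_L(b),\Lambda(b))}{\|b_{\rho_*}-b_0\|_\infty}\ge\frac{2^{-s}}{17(s+1)}\ge e^{-3L}.$$
No bound that is uniform in the bandwidth can therefore decay faster than exponentially in $L$.

## 5 Conclusion

For scalar banded symbols, the $\rho$'s needed in the Schmidt–Spitzer intersection form one interval. The largest possible ratio of its endpoints is $\kappa_{r,s}$, attained only by $f_{r,s}$ and its rescalings and translates. The interval contains the balancing radius $\rho_*$ and lies in $[\rho_*/(r+1),(s+1)\rho_*]$.

If the intersection is restricted to $[\rho_*/L,L\rho_*]$ with $L\ge40$, the worst relative error over all bandwidths lies between $e^{-3L}$ and $12e^{-L/10}$. We have not determined the exact exponential rate. These estimates concern the range of $\rho$ only, and do not include the errors from sampling that range or from replacing the spectra by polygons.
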